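# The Memory Cost of Local Pan-Privacy from Black-Box Rerandomizable Encryption

Claude

*Autonomous unpublished manuscript*

## Abstract

Local pan-privacy, introduced by Feldman, McMillan, Rothblum and Talwar, asks a telemetry client to hide its input from an intruder who reads its memory. They solved basic counting tasks with a few ciphertexts of a rerandomizable encryption scheme. We study the limits of this approach in the *ideal model*, where the scheme is an oracle and intruders are limited only by making polynomially many queries. There, memory is bounded below by a communication problem in which the end of the stream speaks to the beginning.

Our main example is $N$-step retention: whether a device's first event recurs $N$ steps later. Without privacy, it takes $O(\log N)$ bits. For $n$ devices, constant $\varepsilon$, and memory $S$ between a polylogarithm and a small constant times $N$, the optimal error in the ideal model is $\min\{n,\sqrt{nN/S}\}$, up to polylogarithmic factors. In contrast, under the decisional composite residuosity assumption, $O(\log N)$ homomorphic ciphertexts give error $O(\sqrt n)$. Our proof also shows that two-message private information retrieval needs answers of linear length in the ideal model.

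## 1 Introduction

A telemetry client records events over a period of time and then contributes to a population statistic. On a shared device, the record is exposed to whoever uses the device next. Feldman, McMillan, Rothblum and Talwar [FMRT25] defined *local pan-privacy* to address this threat. It requires the whole sequence of memory states to be differentially private.

For streams of length $T$, they showed that information-theoretic privacy increases the error of a basic counting task by a factor of at least $\sqrt T$. They removed this loss using rerandomizable public-key encryption, and handled means using additive homomorphism. They observed that fully homomorphic encryption would protect any streaming computation, but sought lighter tools. This raises a question: does rerandomization suffice for every statistic that a device can track in small space?

We show that it does not, if the scheme is used as a black box. The example is a standard product metric. For $T=2N$, let $\mathrm{Ret}_N(\mathbf x)=1$ if the first event occurs at a time $a\le N$ and another event occurs at time $a+N$. The sum of this predicate over devices is the $N$-step *retention* count. A device with no privacy constraint needs $O(\log N)$ bits.

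Our lower bounds are in the ideal model of Section 2. In the informal statements below, $n$, $T$ and the number of oracle queries are polynomial in the security parameter $\lambda$, and $n$ exceeds a fixed constant.

**Theorem 1** (Informal version of Corollary 6). *In the ideal model, an $\varepsilon$-locally pan-private protocol for retention with $S\le ce^{-\varepsilon}N$ bits of memory has error $\Omega(\min\{n,\sqrt{nN/(e^\varepsilon S)}\})$. For $N=\lambda$ and constant $\varepsilon$, there is also a predicate computable in space $O(\log^3N)$ for which error below $n/32$ requires $\Omega(N)$ bits.*

Thus, with a constant number of ciphertexts, the $\sqrt T$ loss returns, up to a factor depending on the ciphertext length. The bound holds even if the server is trusted and the intruder sees only the public parameters and one later state. It follows from a general simulation.

**Theorem 2** (Informal version of Theorem 7). *Cut every stream at the same time. Suppose each suffix has conditional density at most $2$ with respect to a fixed distribution. Then an ideal-model protocol with memory $S$ can be simulated without the oracle. The holder of the prefixes broadcasts something an intruder could have computed. Each holder of a suffix replies with $2S$ bits, and the holder of the prefixes outputs the estimate.*

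An ordinary streaming lower bound sends a message from the past to the future. Here the short message goes in the opposite direction. The reason is that rerandomization lets a device copy a hidden bit, but gives it no way to branch on that bit. Each final ciphertext contains a constant or a copy of an earlier plaintext, and the suffix determines which one. The proof must establish this for arbitrary algorithms, which may hash ciphertexts, combine their bits, generate new keys or reuse coins.

Copying is also enough to match the lower bound.

**Theorem 3** (Informal version of Theorem 8). *With perfectly rerandomizable encryption, $O(m\log^2N)$ ciphertexts give retention error $O(\sqrt{nN\log n/m})$. Every regular property needs $O(1)$ ciphertexts, and means and histograms need $O(\log^2T)$. These protocols are also locally differentially private towards the server.*

Finally, additive homomorphism is strictly more powerful.

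**Theorem 4** (Informal version of Theorems 9 and 10). *Under the decisional composite residuosity assumption, retention has error $O(\sqrt n)$ with $O(\log N)$ ciphertexts. In the ideal model, two-message private information retrieval (PIR) on $N$ bits needs answers of $\Omega(N)$ bits, and compact additively homomorphic encryption does not exist.*

### 1.1 Related Work

Pan-privacy is due to Dwork et al. [DNPRY10]. Memory lower bounds for centrally private algorithms appear in [DSWZ23, ELM26]. We know of no earlier trade-off between memory and error for computational local pan-privacy.

The closest lower bounds concern PIR. Haitner, Hoch and Segev [HHS08] prove a linear bound on server communication for polynomially preserving black-box constructions from trapdoor permutations. Dujmovic and Hajiabadi [DH24] bound the number of public-key operations, and Lin, Mook and Wichs [LMW25] treat doubly efficient PIR. Hoover, Persiano and Yeo prove communication bounds when the server makes sublinearly many oracle calls [HPY26a], or when the oracle is a random function [HPY26b]. These results do not cover a device that rerandomizes at every step.

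Ostrovsky and Skeith [OS08] prove bounds for protocols of a restricted algebraic form. Li, Zhang and Lin [LZL23] build oblivious transfer with sublinear sender cost from rerandomizable encryption. Our bound counts bits, so it leaves room for a logarithmic saving in the number of ciphertexts.

Our simulation builds on learning likely queries [IR89], removing oracles through trial executions and hints [CKP15, GMM17], and compression arguments [GT00]. Its main new step is to show that all the hints needed to decode a state fit in the length of that state. The ingredients of our algorithms are credited where they are used.

**Organization.** Section 2 defines the model and Section 3 proves the lower bound. Section 4 gives algorithms from rerandomization, Section 5 treats additive homomorphism, and Section 6 lists open questions.

## 2 Definitions and Preliminaries

We follow the streaming model of [FMRT25]. Each of $n$ devices receives a stream $\mathbf x\in\{0,1\}^T$. The algorithm **Initialize** outputs a server secret and a public initial state $s_0$. A device computes $s_t=\mathbf{State}_t(x_t;s_{t-1})$ with fresh coins, and finally sends $\mathbf{Out}(s_T)$. The server applies **Est** to estimate $\sum_i f(\mathbf x^{(i)})$. Devices may run different code, so independent keys for different devices can be placed side by side in $s_0$.

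A protocol has *memory $S$* if $s_T$ is an $S$-bit string, where $S\ge1$. Our lower bounds restrict no other state, and our algorithms obey their memory bounds after every step. Temporary space within a call to **State** or **Out** is not counted.

**Definition 2.1.** A semantically secure public-key scheme $(\mathsf{Gen},\mathsf{Enc},\mathsf{Dec})$ is *perfectly rerandomizable* if an efficient algorithm $\mathsf{Rer}$, given the public key and any encryption of $b$, outputs a ciphertext distributed exactly as a fresh encryption of $b$.

ElGamal is an example. This property is stronger than the one assumed in [FMRT25], which strengthens our lower bounds. We model black-box use by an oracle, in the tradition of [IR89].

**Definition 2.2** (Ideal model). All parties have access to the following objects, sampled independently for each length $\kappa\ge1$.

- $\mathsf{Gen}:\{0,1\}^\kappa\to\{0,1\}^\kappa$ is a random function from secret keys to public keys.
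- Each $pk\in\{0,1\}^\kappa$ has two random disjoint sets $C_{pk,0},C_{pk,1}\subset\{0,1\}^{3\kappa}$, each of size $2^\kappa$.
- $\mathsf{Enc}(pk,b,\cdot)$, and $\mathsf{Rer}(pk,c,\cdot)$ for each $c\in C_{pk,b}$, are independent random bijections from $\{0,1\}^\kappa$ to $C_{pk,b}$.
- $\mathsf{Dec}(sk,c)=b$ if $c\in C_{\mathsf{Gen}(sk),b}$.

On any other ciphertext, $\mathsf{Rer}$ and $\mathsf{Dec}$ return $\bot$.

**Definition 2.3.** A protocol is *$(\varepsilon,\delta,Q)$-locally pan-private* in the ideal model if, for every device, all streams $\mathbf x,\mathbf x'$, and every intruder $I$ making at most $Q$ queries,
$$\Pr[I(s_0,\dots,s_T)=1\mid\mathbf x]\le e^\varepsilon\Pr[I(s_0,\dots,s_T)=1\mid\mathbf x']+\delta .$$
The probabilities include the oracle, and the intruder's running time is unrestricted. The protocol is *$\varepsilon$-locally pan-private* if this holds with negligible $\delta$ for every polynomial $Q$.

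Outside the ideal model, we use the computational definition of [FMRT25], in which intruders run in polynomial time. A protocol is *$\varepsilon_0$-locally private towards the server* if each message is $\varepsilon_0$-differentially private in the device's whole stream, even given the server secret.

We assume that a party asks $\mathsf{Gen}(sk)$ before $\mathsf{Dec}(sk,c)$, which at most doubles its queries. Every $\mathsf{Rer}$ or $\mathsf{Dec}$ query then has an *argument*, the pair $z=(pk,c)$. Every $\mathsf{Enc}$ or $\mathsf{Rer}$ query not answered by $\bot$ *returns* such a pair. A pair *occurs* when it is an argument or is returned.

The *lazy oracle* uses a random function $F$, which assigns to each $\mathsf{Gen}$, $\mathsf{Enc}$ and $\mathsf{Rer}$ query a uniform string of the appropriate length. It also keeps a table $P$ of plaintexts, initially $\bot$ on all pairs. It answers as follows.

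- A $\mathsf{Gen}$ or $\mathsf{Enc}$ query $u$ receives $F(u)$.
- A $\mathsf{Rer}$ query $u$ with argument $z$ receives $F(u)$ if $P(z)\neq\bot$, and $\bot$ otherwise.
- A $\mathsf{Dec}$ query with argument $z$ receives $P(z)$.

When a returned pair has table entry $\bot$, that entry is set to the encrypted bit (for $\mathsf{Enc}$) or to the entry of the argument (for $\mathsf{Rer}$).

Call a transcript *regular* if every query whose argument has not occurred before receives $\bot$, and no query asked for the first time returns a pair that has already occurred. In a regular lazy transcript, repeated queries receive the same answer.

**Lemma 2.4.** *For an algorithm making $Q$ queries, all of length parameter at least $\kappa_0$, the ideal and lazy oracles can be coupled so that the transcripts are equal and regular, except with probability $4Q^22^{-\kappa_0}$.*

The proof is in Appendix A. Under the lazy oracle, an adversary learns nothing about a plaintext until it finds a $\mathsf{Gen}$-preimage of the public key. The ideal scheme is therefore semantically secure, with advantage $O(Q^22^{-\kappa})$.

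## 3 Lower Bound

Fix a time at which to cut the stream into a prefix $\alpha$ and a suffix $y$. Let $f$ be a predicate and put $\chi=2f-1$. Let $\pi$ and $\nu$ be distributions on prefixes and suffixes such that $\mathbb E_{y\sim\nu}\chi(\alpha,y)=0$ for every $\alpha$ in the support of $\pi$. Define
$$\rho(L)=\max_M\ \mathbb E_{\alpha\sim\pi}\,\mathbb E_{y\sim\nu}\Big[\mathbb E\big[\chi(\alpha,y)\mid \alpha,M(y)\big]^2\Big],$$
where $M$ ranges over maps from suffixes to $\{0,1\}^L$. This measures what $L$ bits about the suffix reveal about $f$ to someone holding the prefix.

**Theorem 5.** *There is a fixed polynomial $Q(n,q)$ with the following property. Consider an ideal-model protocol with $n\ge160$ devices, memory $S$, and at most $q$ queries in total. Suppose it is $(\varepsilon,\delta,Q(n,q))$-locally pan-private, and let $\beta>0$ satisfy*
$$e^\varepsilon\rho(2S)+\delta\le\beta\le1/2560 .$$
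*Then on some input, with probability at least $1/4$, its error is at least $\frac1{32}\min\{n,\sqrt{n/\beta}\}$.*

Let $\mathrm{Par}_{k,N}(\mathbf x)$ be the parity of the bits $x_{a+N}$, where $a$ ranges over the first $k$ event times in $[N]$, or all of them if there are fewer. It is computable in space $O(k\log N)$.

**Corollary 6.** *Consider an $(\varepsilon,\delta,Q(n,q))$-locally pan-private protocol in the ideal model, with $n\ge2560$, memory $S$ and $q$ queries. Each of the following bounds holds on some input with probability at least $1/4$.*

1. *For $\mathrm{Ret}_N$, if $\delta\le1/N$ and $e^\varepsilon S\le N/10240$, the error is at least $\frac1{64}\min\{n,\sqrt{nN/(e^\varepsilon S)}\}$.*
2. *For $\mathrm{Par}_{k,N}$ with $1\le k\le N/8$, if $S\le N/16$ and $e^\varepsilon2^{-k}+\delta\le1/n$, the error is at least $n/32$.*

Taking $k=\lceil\log^2N\rceil$ gives the second part of Theorem 1.

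Call a distribution of inputs $(\alpha_i,y_i)_{i\le n}$ *flat* if, for each $i$, the law of $y_i$ given all the prefixes and the other suffixes is pointwise at most $2\nu$.

**Theorem 7.** *Fix a flat input distribution, $\gamma\in(0,1)$, and an ideal-model protocol with memory $S$ and at most $q\ge1$ queries. There is an oracle-free protocol of the following form.*

1. *Alice, holding all the prefixes, broadcasts a message $Z$.*
2. *Bob $i$, holding $y_i$ and private coins, replies with $2S$ bits.*
3. *Alice outputs an estimate.*

*The joint law of the inputs and the estimate is within total variation distance $\gamma$ of the original. Moreover, for each $i$ and each fixing of the other prefixes, $Z$ is distributed as the output of an intruder who sees only $s_0$ and the state of device $i$ at the cut. This intruder does not depend on $\alpha_i$ and makes $\mathrm{poly}(n,q,1/\gamma)$ queries.*

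We first derive the error bounds from this theorem.

### 3.1 From Communication to Error

*Proof of Theorem 5.* Let $\eta=\min\{1,1/(4\sqrt{n\beta})\}$. Draw a uniform bit $\theta$. Given $\theta$, draw the inputs independently with probabilities
$$\pi(\alpha)\nu(y)\big(1+\theta\eta\chi(\alpha,y)\big).$$
The resulting distribution is flat, and the prefixes are independent of $\theta$. Apply Theorem 7 with $\gamma=1/20$.

Let $M_i$ be the reply of Bob $i$. For fixed $Z$ and $\alpha$, define
$$\phi_i(Z,\alpha)=\mathbb E\Big[\mathbb E[\chi(\alpha,y)\mid M_i,\text{ Bob's coins}]^2\Big],\qquad y\sim\nu .$$
Then $0\le\phi_i\le1$, and $\mathbb E_{\alpha\sim\pi}\phi_i(Z,\alpha)\le\rho(2S)$ for every $Z$.

Fix the other prefixes and a reference prefix $\alpha^*$. An intruder can generate $Z$ and accept with probability $\phi_i(Z,\alpha)$. Privacy therefore gives
$$\mathbb E[\phi_i(Z,\alpha)\mid\alpha_i=\alpha]\le e^\varepsilon\,\mathbb E[\phi_i(Z,\alpha)\mid\alpha_i=\alpha^*]+\delta .$$
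Averaging over $\alpha\sim\pi$ and the other prefixes yields
$$\mathbb E\,\phi_i(Z,\alpha_i)\le e^\varepsilon\rho(2S)+\delta .\tag{1}$$

Condition on all prefixes and all coins. The replies are then independent under each value of $\theta$. The likelihood ratio of $M_i$ between $\theta=1$ and $\theta=0$ is $1+\eta\,\mathbb E_\nu[\chi(\alpha_i,y)\mid M_i]$. Since KL divergence is at most chi-squared divergence, (1) bounds the divergence between Alice's two views by $n\eta^2\beta\le1/16$.

By Pinsker's inequality, every test for $\theta$ based on her view errs with probability at least $0.41$. In both protocols the estimate is independent of $\theta$ given the inputs. So every test based on the original estimate errs with probability at least $0.36$.

The true count is binomial with mean $n/2+\theta\eta n/2$. By Chebyshev's inequality, it deviates by at least $\eta n/8$ with probability at most
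$$16/(\eta^2n)=\max\{16/n,\,256\beta\}\le0.1 .$$
Comparing the estimate with $n/2+\eta n/4$ identifies $\theta$ whenever both this deviation and the estimation error are below $\eta n/8$. Hence the error is at least $\eta n/8$ with probability at least $0.26$. Some fixed input attains this probability. ∎

*Proof of Corollary 6.* Cut at time $N$ and let $\nu$ be uniform.

For retention, let $\pi$ place one event at a uniform time $a$. Then $\chi=2y_a-1$, which is the index problem. Pinsker's inequality and independence of the bits give, with information in nats,
$$\tfrac12\sum_a\mathbb E\big[\mathbb E[2y_a-1\mid M]^2\big]\le\sum_aI(y_a;M)\le L\ln2 .$$
Thus $\rho(2S)\le3S/N$. Take $\beta=4e^\varepsilon S/N$.

For parity, let $\pi$ be uniform on prefixes of weight $k$. We use a standard hypercontractive argument (cf. [BRW08]). Let $p_m=\Pr[M=m]$ and $g_m=\mathbf 1_{M=m}/p_m$. For $0<\vartheta\le1/2$, the Bonami–Beckner inequality [O'D14] gives
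$$\sum_{U\subseteq[N]}\vartheta^{|U|}\widehat g_m(U)^2\le\|g_m\|_{1+\vartheta}^2\le p_m^{-2\vartheta}.$$
When the prefix has events at the times $U$, the conditional mean of $\chi$ is $\pm\widehat g_m(U)$. By concavity, $\sum_mp_m^{1-2\vartheta}\le2^{2\vartheta L}$. Therefore
$$\rho(L)\le\vartheta^{-k}2^{2\vartheta L}\Big/\binom Nk .$$
For $\vartheta=4k/N$ and $L\le N/8$, this is at most $2^{-k}$. Take $\beta=1/n$. ∎

### 3.2 Removing the Oracle

We now prove Theorem 7. Divide the protocol into three kinds of parties.

- The *set-up* runs **Initialize** and processes the prefixes, producing states $\sigma_1,\dots,\sigma_n$.
- *Bob $i$* continues from $\sigma_i$ on $y_i$ and produces the final state $\tau_i\in\{0,1\}^S$.
- The *decoder* applies **Out** and **Est**. We also let it see the whole private view of the set-up.

Each party is stopped after $q$ queries, whatever answers it receives. Put
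$$\ell=\lceil16nq/\gamma\rceil,\qquad q_*=(n\ell+n+2)q,\qquad\kappa_0=\lceil C\log_2(2nq/\gamma)\rceil,$$
where $C$ is a large constant. Call a probability *tiny* if it is at most $2^{-\kappa_0}$ times a polynomial in $n,q,1/\gamma$ that does not depend on $C$.

We make two simplifications. First, the intruder reads the entire oracle at lengths below $\kappa_0$, using $2^{O(\kappa_0)}$ queries. These tables are included in the broadcast, and we condition on them throughout. From now on, all queries have length parameter at least $\kappa_0$.

Second, call a pair *foreign* to an execution of Bob if it first occurs in that execution as an argument. We may assume that Bob decrypts only foreign pairs. He can trace any other pair back through his own queries, until he reaches either an $\mathsf{Enc}$ query or a foreign pair with the same plaintext.

**The intruder's view.** After the set-up, execute each Bob $\ell$ times from $\sigma_i$, with independent coins and suffixes drawn from $\nu$. Let $V$ consist of $s_0$, the states $\sigma_i$, the short tables and the transcripts of these trials. An intruder as in Theorem 7 can produce $V$, since it can run the other devices from $s_0$.

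A pair is *known to $V$* if it is returned in $V$, or is the argument of a query in $V$ whose answer is not $\bot$. Let $W$ consist of the set-up's private view, including the prefixes and its oracle transcript, followed by $V$. Let $P_W$ be the table obtained by applying the lazy update rule to the transcript in $W$.

**Runs.** Given $W$, a function $F$, suffixes and coins, we define an oracle-free *run*. It starts with the transcript in $W$. Bobs $1,\dots,n$ then execute in order. A query of Bob $i$ that appears in $V$ receives its recorded answer. His other queries are answered as follows.

- $\mathsf{Gen}$ and $\mathsf{Enc}$ are answered by $F$.
- $\mathsf{Rer}$ is answered by $F$ if its argument is known to $V$ or was returned to Bob $i$ earlier. Otherwise it receives $\bot$.
- $\mathsf{Dec}$ receives the plaintext if $V$ contains a decryption of its argument. Otherwise it receives $\bot$.

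Thus the execution of Bob $i$ depends only on $V$, $F$, $y_i$ and his coins. A table $P$ starts at $P_W$ and is updated by the lazy rule whenever $F$ returns a pair. The decoder executes last. Its queries that appear in $W$ receive their recorded answers, and the rest go to the lazy oracle with $F$ and $P$.

In the *main run*, $W$ is generated with the ideal oracle, the suffixes are the true ones, and $F$ is independent and uniform.

We will use the following fact twice. If $\ell+1$ random subsets of an $r$-element set are i.i.d., then
$$\Pr[\text{the first is not contained in the union of the others}]\le r\max_{p\in[0,1]}p(1-p)^\ell\le r/\ell .\tag{2}$$

**Lemma 3.1.** *The joint law of the inputs and the output of the main run is within $6nq/\ell$, plus a tiny term, of that in the original protocol.*

*Proof.* Insert the trials into the original protocol just after the set-up. This does not affect its output.

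Associate at most $3q$ items with the set-up: each of its queries, each pair returned to it, and the plaintext of each such pair. An execution of Bob *touches* these items, respectively, if it asks the query, if the pair occurs in it, or if it decrypts the pair.

Given the oracle and the set-up, the trials of Bob $i$ are i.i.d. By (2) and flatness, the true Bob $i$ touches an item missed by his trials with probability at most $6q/\ell$. Also apply Lemma 2.4 to the set-up followed by Bob $i$ alone. Except with tiny probability, every foreign pair on which he receives an answer other than $\bot$ was returned to the set-up.

So, except with probability $6nq/\ell$ plus a tiny term, both of the following hold for every Bob.

1. Each of his queries that the set-up asked also appears in $V$.
2. If a query on a foreign pair receives an answer other than $\bot$, that pair is known to $V$. If it is a $\mathsf{Dec}$ query, $V$ contains a decryption of the pair.

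Now replace the oracle throughout by a lazy oracle with function $F_0$, at tiny cost. Obtain $F$ by resampling $F_0$ on the queries in $W$. Then $F$ is uniform and independent of $W$, the suffixes and the remaining coins.

Suppose the lazy transcript is regular and satisfies both properties. We check, query by query, that it agrees with the run defined by $W$ and $F$. Recorded answers agree by regularity. By property 1, $F=F_0$ on every query of a Bob outside $V$. By property 2, the run gives him $\bot$ only when the lazy oracle does. Conversely, a pair known to $V$ or returned earlier has an entry other than $\bot$, and recorded decryptions remain correct. Hence the Bobs receive the same answers, the tables agree, and the decoder receives the same answers.

Finally, switch the law of $W$ back to the one under the ideal oracle. This again has tiny cost. ∎

Alice cannot yet execute the decoder, because $P$ depends on the Bobs' private queries. They will tell her the part she needs.

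**Rehearsals.** For each $i$, let $R_i$ consist of $\ell$ independent samples of
$$\big(W,\ (y_j)_{j\ne i},\ \text{coins of the other Bobs and of the decoder}\big)$$
from their conditional law given $V$. Alice broadcasts
$$Z=(V,R_1,\dots,R_n,F).$$
This is a randomized function of $V$, so it has the property required in Theorem 7.

Each sample in $R_i$, together with $F$ and the true suffix and coins of Bob $i$, defines a run. We call it a *rehearsal for $i$*. Bob $i$ has the same execution in these rehearsals as in the main run. There are $n\ell+1$ runs in all, each containing at most $q_*$ queries.

If $F$ answers an $\mathsf{Enc}$ or $\mathsf{Rer}$ query $u$ in some run, call the returned pair $z_u$ *generated*. Its *parent* is the encrypted bit or the argument of $u$, respectively. Define the event

> **Clean:** in every run in which a generated pair $z_u$ occurs, its first occurrence is as the answer of $F$ to $u$.

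**Lemma 3.2.** *Clean fails with tiny probability. Under Clean, following parents from any occurring pair $z$ leads to a unique bit or non-generated pair, denoted $\mathrm{root}(z)$. In each run, from the first occurrence of $z$ onwards,*
$$P(z)=P_W(\mathrm{root}(z)),\tag{3}$$
*where $W$ belongs to that run and $P_W(b)=b$ for a bit $b$.*

*Proof.* Fix everything except $F$, and choose one run. Execute it first and the others afterwards, sampling each value of $F$ when it is first read. A newly sampled pair has already occurred in the chosen run with probability at most $2q_*2^{-3\kappa_0}$. If this never happens, the chosen run satisfies the condition. So Clean fails with probability at most $2(n\ell+1)^2q_*^22^{-3\kappa_0}$.

Under Clean, distinct queries generate distinct pairs, and a parent pair occurs before its child in every run containing the child. Hence roots are well defined. The entry of a non-generated pair never changes from $P_W$. A generated pair receives its parent's value at its first occurrence, and no different query updates it. Induction gives (3). ∎

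**Hints.** Let $B_i$ be the set of pairs that $F$ returns to Bob $i$. Under Clean, pairs in $V$ are not generated. By the rule for his $\mathsf{Rer}$ queries, the root of each pair in $B_i$ is therefore a bit or a pair in $V$. Bob $i$ can compute this root.

The following *replay* executes the rehearsals for $i$ in order, omitting Bob $i$ and using $\tau_i$ as his output. It maintains a single dictionary $D_i$ of pairs and their roots across all $\ell$ rehearsals.

- When $F$ returns a pair not in $D_i$, enter it with the root of its parent. A bit is its own root.
- When an argument $z$ is not in $D_i$ and $z\notin B_i$, enter it as its own root.
- When an argument $z$ is not in $D_i$ and $z\in B_i$, obtain its root as a *hint* and enter it.

The replay evaluates $P$ by (3). Under Clean, all its entries are correct. Only the second rule needs checking. A generated argument must have been returned by $F$ earlier in the same rehearsal, so it belongs to $B_i$ or is already in $D_i$.

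Encode a hint by the serial number of the query in the replay and by the root. There are at most $J=4\ell q_*^2$ possible hints. Given $Z$, $\tau_i$ and the hints, anyone can perform the replay without knowing $B_i$.

**Lemma 3.3.** *The probability that Clean holds and the replay for $i$ needs more than $S/\kappa_0$ hints is at most $2^{-\kappa_0}$.*

*Proof.* Let $m=\lfloor S/\kappa_0\rfloor+1$, and fix everything except $F$. An *advice string* consists of a candidate state in $\{0,1\}^S$ and $m$ candidate hints. There are at most $2^SJ^m$ advice strings.

Fix one and perform the replay it specifies, treating unhinted new arguments as their own roots. On reaching a hinted query, *mark* its argument. Stop after the $m$-th mark or at the end of the replay, and then execute Bob $i$. This process reads $F$ at most $2\ell q_*$ times.

Call the first reading of a value $F(u)$ a *hit* if the returned pair has already been marked. Given the past, each first reading is a hit with probability at most $m2^{-3\kappa_0}$. So the probability of at least $m$ hits is at most
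$$\binom{2\ell q_*}{m}\big(m2^{-3\kappa_0}\big)^m\le\big(2e\ell q_*2^{-3\kappa_0}\big)^m .$$

Suppose Clean holds and the true replay needs at least $m$ hints. Consider the advice consisting of $\tau_i$ and the first $m$ hints. It marks $m$ distinct pairs $z_u\in B_i$. The replay had not read $F(u)$ when it marked $z_u$, because $z_u$ would then have been in the dictionary. Each such value is read later, by Bob $i$ if not before. This advice therefore produces $m$ hits.

For large $C$ we have $2e\ell q_*J\le2^{\kappa_0}$. A union bound over advice strings gives probability at most $2^{S-2\kappa_0m}\le2^{-\kappa_0}$. ∎

Bob $i$ replies with $\tau_i$ and his hints, placed in $\lfloor S/\kappa_0\rfloor$ slots of $\kappa_0$ bits each. Unused slots are blank. If the hints are undefined or do not fit, he sends an arbitrary reply. The reply has at most $2S$ bits.

**Lemma 3.4.** *Except with probability $2q/\ell$, every pair of $B_i$ that occurs in the execution of another Bob or the decoder in the main run also does so in some rehearsal for $i$.*

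*Proof.* First suppose that $y_i$ is drawn from $\nu$ independently of everything else, with the joint law of the other variables unchanged. Condition on $V$, $F$, $y_i$ and the coins of Bob $i$. This fixes $B_i$, which has at most $q$ elements. The main run and the $\ell$ rehearsals for $i$ are now i.i.d., so (2) bounds the failure probability by $q/\ell$. By flatness, the true experiment has density at most $2$ with respect to this one. ∎

*Proof of Theorem 7.* Alice samples the oracle herself, generates $W$, and broadcasts $Z$. From the replies she rebuilds $D_1,\dots,D_n$ and merges them. She executes the decoder on $\tau_1,\dots,\tau_n$ with the true $W$, using the dictionary rules without further hints.

Suppose Clean holds, all hints fit, and the conclusion of Lemma 3.4 holds for every $i$. A generated argument of the decoder was returned earlier to the decoder or to some Bob $i$. In the first case Alice has entered it herself. In the second it lies in $D_i$, by Lemma 3.4. Thus all her roots are correct, and by (3) she reproduces the main run.

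The total loss is $8nq/\ell\le\gamma/2$ plus tiny terms. For large $C$, those terms sum to at most $\gamma/2$. ∎

## 4 Algorithms in the Single-Server Model

The lower bound suggests a class of algorithms. A *copy program* has $w$ bit registers and a public random seed. At each step, all registers are simultaneously overwritten by constants or by old register values. The choices may depend on $t$, $x_t$ and the seed. The counting and histogram algorithms of [FMRT25] have this form.

**Theorem 8.** *Assume a perfectly rerandomizable scheme, and let $\varepsilon_0\in(0,1]$ and $n,N\ge2$. The following tasks have polynomial-time protocols that are computationally $0$-locally pan-private and $\varepsilon_0$-locally private towards the server.*

| Task | State, besides the public key | Expected error |
|---|---|---|
| Counting streams in a fixed regular language | $O(1)$ ciphertexts | $O(\sqrt n/\varepsilon_0)$ |
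| Sum of event counts truncated at $k$ | $O(\log^2T)$ ciphertexts | $O(k\sqrt n/\varepsilon_0)$ |
| Histogram of event counts | $O(\log^2T)$ ciphertexts | $O(\sqrt n/\varepsilon_0)$ per bucket |
| $\mathrm{Ret}_N$, for any $1\le m\le N$ | $O(m\log^2N)$ ciphertexts and $O(\log n\log N)$ bits | $O(\sqrt{nN\log n/m}/\varepsilon_0)$ |

*The final message has polynomial length and may be longer than the state.*

In the ideal model, $\kappa=\lceil\log^2\lambda\rceil$ gives negligible advantage to every polynomial-query intruder. For polynomial $n$ and $N$, the retention protocol then uses $O(m\log^4\lambda)$ bits. Error $n$ is trivially achievable. Hence, for constant privacy parameters, Corollary 6(1) is tight up to polylogarithmic factors once $S$ exceeds a constant times $\log^4\lambda$.

We need a known result on randomized encodings [FKN94, IK02]. Given a branching program for $g:\{0,1\}^w\to\{0,1\}$, one can sample in polynomial time equal-length strings $K_{j,b}$, for $j\in[w]$ and $b\in\{0,1\}$, with two properties. The value $g(z)$ is efficiently computable from $(K_{j,z_j})_j$, and the law of this tuple depends on $z$ only through $g(z)$. Applying such encodings under encryption follows [SYY99].

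**Lemma 4.1.** *Let $z$ be the final content of a copy program with $w$ registers, and let $r$ be private coins. Suppose each output bit of $g(z,r)$ has a branching program that is efficiently constructible from the seed. There is a computationally $0$-locally pan-private algorithm that stores the public key, the seed and $2w$ ciphertexts, and reveals to the server exactly the seed and $g(z,r)$.*

*Proof.* Store encryptions of each register and its complement. Implement copies by $\mathsf{Rer}$ and constants by $\mathsf{Enc}$. The stored ciphertexts are then distributed as independent fresh encryptions of the register history.

At the end, sample an independent encoding for each output bit, treating $(z,r)$ as the input. Each bit of $K_{j,z_j}$ equals $0$, $1$, $z_j$ or $1-z_j$, and the device knows which. It can therefore produce a fresh encryption of that bit. It encrypts the strings for $r$ directly, and sends all these ciphertexts with the seed.

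Given the keys and the seed, the message determines $g(z,r)$, and its law depends only on that value. An intruder sees only the public key, the seed and fresh encryptions, so semantic security gives pan-privacy. ∎

We also use a standard one-bit randomizer. For an integer $|v|\le H$, report $1$ with probability $\frac12+\frac{\varepsilon_0v}{8H}$. This is $\varepsilon_0$-private. Rescaling gives an unbiased estimate of a sum of $n$ such integers, with expected error $O(H\sqrt n/\varepsilon_0)$. Rounding $\varepsilon_0$ down and $H$ up to powers of two makes the sampling exact.

### 4.1 Computing Regular Properties, Means and Histograms

The reversal of a regular language is regular. Take a deterministic automaton for the reversal, with transition function $\Delta$. For each state $v$, let register $z_v$ record whether the automaton, started at $v$, accepts $x_tx_{t-1}\cdots x_1$. The update
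$$z_v\leftarrow z_{\Delta(v,x_t)}$$
is a copy, and the register of the start state holds the answer. Backward evaluation is familiar from computing on encrypted data [IP07].

Next consider a sum $\sum_tr_tx_t$ with public coefficients $r_t\in\{-1,0,1\}$. Its residue modulo $p$ can be stored as an indicator vector in $p$ registers and updated by cyclic shifts. The primes up to $O(\log T)$ have product exceeding $2T$, so $O(\log^2T)$ registers determine the sum. A polynomial-size branching program recovers it by testing each candidate in $[-T,T]$.

Apply Lemma 4.1 with the one-bit randomizer to the membership bit or the truncated count. For a histogram, randomize each bucket indicator with parameter $\varepsilon_0/2$, since changing the stream changes at most two indicators. This proves the first three rows of Theorem 8.

### 4.2 Computing Retention

A copy program can record the time of the first event. For each binary digit $j$, initialize two registers to $z_{j,0}=0$ and $z_{j,1}=1$. On an event at time $t\le N$, overwrite both by $z_{j,t_j}$, where $t_j$ is digit $j$ of $t$. Otherwise leave them unchanged. After the first event, at time $a$, both registers hold $a_j$ forever. If there is no event, the registers $z_{j,0}$ encode $a=0$.

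For the second half of the stream we use a CountSketch [CCF02]. Partition $[N]$ into $m$ blocks of size at most $B=\lceil N/m\rceil$. Put $d=\lceil\log_2(2n)\rceil$. Each device draws $2d$-wise independent signs $r_1,\dots,r_N$ from its own seed of $O(d\log N)$ bits. For every block $A$ it maintains $\sum_{t\in A}r_tx_{N+t}$ as in Section 4.1.

Let $Y$ be $r_a$ times the sum for the block containing $a$, and let $Y=0$ if $a=0$. Then
$$\mathbb EY=\mathrm{Ret}_N(\mathbf x),\qquad\mathbb EY^{2d}\le(2dB)^d,$$
where the second bound is Khintchine's inequality. Let $H$ be the least power of two that is at least $2\sqrt{2dB}$. Clipping $Y$ to $[-H,H]$ changes its mean by at most
$$\mathbb EY^{2d}/H^{2d-1}\le H4^{-d}\le H/n .$$

Apply the one-bit randomizer to the clipped value, using Lemma 4.1. The branching program reads $a$, recovers one block sum, and compares the private coins with a threshold. The total bias is at most $H$, so the expected error is $O(H\sqrt n/\varepsilon_0)$. This completes the proof of Theorem 8. ∎

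## 5 On the Power of Additive Homomorphism

Additive homomorphism lets a device select one of two values according to an encrypted bit. This removes the obstacle for retention.

**Theorem 9.** *Assume decisional composite residuosity, and let $\varepsilon_0\in(0,1]$. Retention has a computationally $0$-locally pan-private protocol that is $\varepsilon_0$-locally private towards the server and has expected error $O(\sqrt n/\varepsilon_0)$. It stores $O(\log N)$ ciphertexts, whose total length is $O(\log^2N)$ times that of the modulus.*

*Proof.* We evaluate Lipmaa's PIR scheme [Lip05] in streaming order. For a modulus $\mathsf M$, level $j$ of the Damgård–Jurik scheme [DJ01] encrypts $\mathbb Z_{\mathsf M^j}$ into $\mathbb Z_{\mathsf M^{j+1}}$. Each level is additively homomorphic, perfectly rerandomizable, and semantically secure under the assumption.

Let $D=\lceil\log_2(N+1)\rceil$. During the first $N$ steps, record the digits $a_1,\dots,a_D$ of $a$ as in Section 4.2, least significant first. Digit $j$ is encrypted at level $j+1$.

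Consider a complete binary tree with leaves $0,\dots,2^D-1$. Leaf $t\in[N]$ holds a level-one encryption of $x_{N+t}$, and the other leaves encrypt $0$. A node at height $j$ whose children hold $c_0,c_1$ holds a rerandomized level-$(j+1)$ encryption of
$$c_0+a_j(c_1-c_0).$$
This is computed homomorphically from the encryption of $a_j$. Process the leaves in order, merging siblings as soon as both are available. At most one node per height is stored, on a schedule independent of the input.

The root is a nested encryption of $\mathrm{Ret}_N(\mathbf x)$, with independent fresh coins in every layer. With probability $2/(e^{\varepsilon_0}+1)$, replace it by a nested encryption of a uniform bit. Sending the result implements randomized response, as in [FMRT25], and gives the claimed error and privacy towards the server.

Every register and tree node is a fresh encryption of a value computable from the stream and earlier ciphertexts. Replacing them by encryptions of zero, from last to first, proves pan-privacy. ∎

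In two-message PIR, a client with an index $a\in[N]$ sends a query to the holder of $y\in\{0,1\}^N$. The client then recovers $y_a$ from the answer.

**Theorem 10.** *Consider a two-message PIR protocol in the ideal model that makes $q$ oracle queries and is correct with probability at least $2/3$. Suppose no adversary making $Q(1,q)$ oracle queries distinguishes the client's messages for two indices with advantage above $1/50$. Then the answer length is at least $N/100$ bits, however long the client's message is.*

*Proof.* Let $S$ be the answer length. The proof of Theorem 7 applies with $n=1$. The client's first step is the set-up, the database holder is Bob, and the client's last step is the decoder. Recall that the decoder was allowed the set-up's private view.

Take $a$ and $y$ independent and uniform, and take $\gamma=1/20$. By (1), the bound $\rho(2S)\le3S/N$, and Cauchy–Schwarz,
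$$\frac23-\frac1{20}\le\frac12+\frac12\sqrt{\frac{3S}N+\frac1{50}} .$$
This implies $S\ge N/100$. ∎

Call an additively homomorphic scheme *compact* if sums of polynomially many ciphertexts have length bounded by one fixed polynomial in $\lambda$. Such a scheme gives two-message PIR with a one-ciphertext answer [KO97]. The client encrypts a unit vector, and the database holder adds the entries selected by $y$. For a large enough polynomial $N$, this contradicts Theorem 10. So no such scheme is secure against all polynomial-query adversaries in the ideal model.

## 6 Conclusions

Black-box rerandomization protects many telemetry computations, but it does not preserve small space in general. Retention takes logarithmic space in the clear, and the cost of protecting it this way is now determined up to polylogarithmic factors.

Our lower bounds concern the ideal model. They do not rule out constructions that use the code of the encryption scheme, and Theorem 9 shows that particular schemes can do better. It is also open to characterize the memory needed for every predicate. A backward automaton with $w$ states gives an algorithm with $O(w)$ ciphertexts, whereas a communication argument can only force about $\log w$ bits. Finally, is there a small-space statistic that needs large memory even with ideal additively homomorphic encryption?

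## A On the Distance between the Ideal and Lazy Oracles

*Proof of Lemma 2.4.* We may assume $Q\le2^{\kappa_0-2}$, since otherwise the bound exceeds $1$. Suppose the transcripts so far are equal and regular. Then $P$ records the ideal plaintext, or invalidity, of every pair that has occurred.

The two oracles therefore agree on repeated queries, on decryptions of pairs that have occurred, and on rerandomizations of pairs already found invalid. New $\mathsf{Gen}$ queries have identically distributed answers.

Two cases remain. In both we use a symmetry: given the transcript, the ideal oracle's law is invariant under permutations of the strings $c$ for which $(pk,c)$ has not occurred.

First, the argument may be a pair that has not occurred. The lazy oracle answers $\bot$. By symmetry, the ideal oracle answers otherwise with probability at most $2^{\kappa+1}/(2^{3\kappa}-2Q)$.

Second, the query may be a new $\mathsf{Enc}$ query, or a new $\mathsf{Rer}$ query on a valid pair that has occurred. Given the sets $C_{pk,b}$, the ideal answer is uniform over at least $2^\kappa-Q$ strings. It has thus occurred before with probability at most $2Q/(2^\kappa-Q)$. For the lazy oracle this probability is at most $2Q2^{-3\kappa}$. Conditional on not having occurred, both answers are uniform over the strings that have not occurred, by symmetry.

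In each case the answers can be coupled to remain equal and regular, except with probability $4Q2^{-\kappa_0}$. Summing over the $Q$ queries proves the lemma. ∎
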